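# Three Labels per Task Suffice for Multicategory Latent Factor Crowdsourcing with a Heterogeneous Worker Subgroup

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent factor models of crowd labels are usually analyzed by letting the number of labels per task diverge. We show that a constant number suffices, and that the constant does not depend on the latent dimension. We study the multinomial logit model with random assignment and bounded factors of fixed dimension. The task factors need only have a nonsingular second moment. The key condition is that some workers are heterogeneous: their factors fill a cube, which may be small and unknown.

Three labels per task then identify the model, up to a linear map, when there are at least three categories. Four do so for binary tasks. Both numbers are optimal in latent dimension two or more. With $N$ tasks per worker and at least a fixed power of $\log N$ workers, a marginal likelihood maximizer recovers the factors in the cube, up to a common affine map, with mean squared error $N^{-1}$ up to logarithms. It recovers the other worker factors at a polynomial rate. If task categories and worker subgroups are connected and separated, and the most concordant subgroup is correct, it attains the oracle Bayes risk asymptotically without gold labels. If every subgroup is homogeneous, no fixed number of labels per task guarantees this.

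**Key words:** Identifiability; Incidental parameters; Label aggregation; Multinomial logit; Nonparametric maximum likelihood.

## 1 Introduction

A crowdsourcing project typically buys a handful of labels for each task. A larger project has more tasks and more workers, but that handful stays the same. A theory of label aggregation should therefore cover a fixed number of labels per task.

For confusion matrix models (Dawid and Skene, 1979), co-occurrences of three labels determine the parameters under rank conditions (Zhang et al., 2016). Pairs do so under further structure (Ibrahim et al., 2019). These models treat all tasks in a category alike. Latent factor models remove this restriction (Whitehill et al., 2009; Welinder et al., 2010). Xu, Yuan, Wang and Qu (2023) extend them to several categories, add subgroups of tasks and workers, and name each task cluster by its most concordant worker subgroup, so that the majority need not be right. Their consistency theory, however, asks for at least of order $k\log m$ labels per task, with $m$ tasks and latent dimension $k$. Joint likelihood theory for related models also uses a growing number of observations per row (Chen et al., 2020).

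The obstacle is the incidental parameter problem (Neyman and Scott, 1948). Each task brings $k$ unknowns, which a few labels cannot determine. Integrating them out does not obviously help. For binary responses and an unrestricted latent distribution, Cui and Xu (2026) prove that almost every parameter of a finite collection of $n$ items is unidentified. They bound the ambiguity by $\exp\{-c(\log n)^2\}$ when the joint law of all $n$ responses is known.

Positive results with few observations per row use other structure. Conditional likelihood needs known loadings on the incidental parameters (Rasch, 1960; Chamberlain, 1980). Three-view arguments need a rank or completeness condition (Hu and Schennach, 2008; Allman et al., 2009). Recovery from two entries per row uses linear observations (Cao et al., 2023).

In this paper, we show that variation of workers within a subgroup removes the obstacle. Xu et al. (2023, Remark 5) allow such variation as a departure from block models. We find that it decides whether the problem can be solved. For bounded factors, nonsingular task second moments and random assignment, our results are as follows.

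First, if the factors of some workers fill a cube, three labels per task identify the multicategory model and four identify the binary model. Neither number can be lowered when $k\ge2$. Second, these designs permit estimation at a nearly parametric rate for the workers in the cube, up to an affine map, and at a polynomial rate for the rest. Under separation and concordance conditions, the fitted labels are asymptotically as accurate as those of an oracle who knows all worker factors and the task distribution. Third, this last conclusion can fail for every fixed number of labels when the subgroups are homogeneous.

Section 2 sets up the model, Section 3 gives the conditions and the estimator, and Section 4 states the results. Section 5 discusses their limits. All proofs are in the Supplementary Materials below.

## 2 Background and Notations

There are $m$ tasks, $n$ workers and categories $0,\dots,C-1$. Put $N=m/n$. Task $i$ has a factor $a_i\in\mathbb R^k$. Worker $j$ has a factor $b_j=(b_{j,1},\dots,b_{j,C-1})$, a $k\times(C-1)$ matrix viewed as a point of $\mathbb R^p$, where $p=k(C-1)$. Every such matrix $x$ has the implicit reference column $x_0=0$. Given the factors, the labels are independent, with

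$$
P(r_{ij}=c)=f_c(a_i,b_j),\qquad f_c(a,x)=\frac{\exp(a'x_c)}{\sum_{e=0}^{C-1}\exp(a'x_e)}. \tag{1}
$$

This is the full parameterization model of Xu et al. (2023), which also generates their simulated data. Their rotation model is the submodel $x_c=(O_c^{(d)}-I)b$, where $b\in\mathbb R^k$ and the orthogonal matrices $O_c^{(d)}$ are shared by subgroup $d$.

Each task is independently assigned to a uniformly random ordered tuple $J_i$ of $\ell$ distinct workers, with $\ell$ fixed. Its label vector is $r_i$. The $a_i$ are independent, and $\mu$ is the average of their laws. This includes arbitrary fixed vectors $a_i$, for which $\mu$ is their empirical distribution. Define

$$
T_\mu(x^1,\dots,x^\ell;r)=\int\prod_{t=1}^{\ell}f_{r_t}(a,x^t)\,d\mu(a).
$$

Omitting $r$ gives the vector of these probabilities, and $b_J$ lists the factors of the workers in $J$.

Worker factors lie in $\mathcal B=[-M,M]^p$. The task distribution lies in the class $\mathcal M$ of laws on $\{|a|\le M\}$ with $\int aa'd\mu\succeq\lambda I$, where $\lambda>0$. For an invertible $k\times k$ matrix $H$, let $\mu^H$ be the law of $H'a$. Since $f_c(a,Hx)=f_c(H'a,x)$, identification is possible only up to $H$.

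## 3 Methodology

### 3.1 Model Framework

Fix an axis-parallel cube $Q\subset\mathcal B$ with nonempty interior.

**Assumption 1 (heterogeneity).** For constants $\rho,\tau>0$, every subcube of $Q$ of side $s\ge n^{-\tau}$ contains at least $\rho ns^p$ worker factors.

Suppose workers are sampled from a population whose law dominates $2\rho$ times Lebesgue measure on $Q$. Then the assumption holds with probability tending to one for any $\tau<1/p$. The workers in $Q$ need not be accurate, and those outside $Q$ are unrestricted in $\mathcal B$.

We consider four designs.

| Design | Categories | Labels per task | Additional condition |
|---|---|---|---|
| (i) | $C\ge3$ | $\ell\ge3$ | none |
| (ii) | $C=2$ | $\ell\ge4$ | none |
| (iii) | $C=2$ | $\ell\ge3$ | worker intercepts |
| (iv) | $C\ge3$ | $\ell\ge2$ | heterogeneous tasks |

In (iii), $\mathcal M$ is restricted to laws under which $a'v=1$ almost surely for some $v$. This covers the multidimensional two-parameter logistic model.

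In (iv), the true $\mu$ satisfies $\Gamma_\mu(x)\succeq\lambda I$ on $Q$. Here $\Gamma_\mu(x)$ is the Gram matrix in $L^2(\mu)$ of the functions $a_sf_c(a,x)f_e(a,x)$, for coordinates $s\le k$ and categories $c<e$. These functions are linearly independent on open sets whenever the sums $x_c+x_e$ are distinct. So if $\operatorname{supp}\mu$ has an interior point, the condition holds after shrinking $Q$ and $\lambda$.

The idea behind (i) is as follows. Two workers have the same contrast $x_c-x_e$ exactly when the answers $(c,e)$ and $(e,c)$ are equally likely on almost every task. This is the cancellation behind Luce's (1959) choice axiom and conditional logit, and a third label serves as an instrument for detecting it. Any competing parameterization must therefore preserve the level sets of $x_1$, $x_2$ and $x_1-x_2$. That forces Pexider's functional equation, whose continuous solutions are affine (Aczél, 1966).

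Label prediction needs two more conditions. For these, let the pairs $(Z_i,a_i)$ of true labels and factors be i.i.d. from a fixed law, with (1) holding conditionally on the $Z_i$. Put $\mu_c=P(Z=c,\,a\in\cdot)$. Let $V_j\in\{1,\dots,D\}$ be the unknown worker subgroups, and put $\nu_{n,d}=n^{-1}\sum_{V_j=d}\delta_{b_j}$. A family of measures is *$\Delta$-separated* if each has mass at least $\Delta$ and their supports are at mutual distance at least $\Delta$.

**Assumption 2 (subgroups).** The families $(\mu_c)$ and $(\nu_{n,d})$ are $\Delta$-separated for a constant $\Delta>0$. Each $\nu_{n,d}$ converges weakly to some $\nu_d$. Every $\mu_c$ and $\nu_d$ has connected support.

Let $\alpha_c$ be the centroid of $\mu_c$, and let $\beta_{e,d}$ be the centroid of $x_e-C^{-1}\sum_{e'}x_{e'}$ under $\nu_d$.

**Assumption 3 (concordance).** For every $c$, $\ \max_d\alpha_c'\beta_{c,d}>\max_{d,\,e\ne c}\alpha_c'\beta_{e,d}$.

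This is the concordance assumption of Xu et al. (2023), stated for centered factors. We center because a common shift of all $C$ columns leaves (1) unchanged.

### 3.2 Parameter Estimation

Following Kiefer and Wolfowitz (1956), we estimate the distribution of the task factors in place of the individual factors. We maximize

$$
\mathcal L(\tilde\mu,\tilde b)=\sum_{i=1}^m\log T_{\tilde\mu}(\tilde b_{J_i};r_i) \tag{2}
$$

over $\mathcal M\times\mathcal B^n$, or over any subset containing the truth. Let $(\hat\mu,\hat b)$ be within 1 of the supremum. The estimator does not use $Q$.

To predict labels, we maximize over models split into $C$ task pieces and $D$ worker pieces, with both families $\Delta$-separated. A task piece with centroid $\hat\alpha$ receives the name $\arg\max_e\max_d\hat\alpha'\hat\beta_{e,d}$. Let $\hat\mu_c$ be the sum of the pieces named $c$. For workers $J=(j_1,\dots,j_\ell)$ and labels $r$, predict

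$$
\hat Z(J,r)=\arg\max_c\int\prod_t f_{r_t}(a,\hat b_{j_t})\,d\hat\mu_c(a). \tag{3}
$$

The oracle Bayes rule is (3) with the true parameters. The *excess risk* is the difference between the two error probabilities on a new task assigned at random within the same worker pool.

## 4 Theory

Positive constants $K,\kappa,\gamma,\epsilon_0,N_0$ depend only on $k,C,\ell,M,\lambda,Q,\rho,\tau$, and may change between occurrences. In Theorem 4 they may also depend on the quantities in Assumptions 2 and 3.

We begin with a population of workers. Let $\Pi$ be the joint law on $\mathcal B^2$ of a random worker's true factor $x$ and candidate factor $u$. No regularity is assumed of the relation between them.

**Theorem 1 (identification).** *Take one of the designs (i)–(iv), and let $\mu,\tilde\mu\in\mathcal M$. Suppose the support of $x$ contains $Q$, and*

$$
T_\mu(x^1,\dots,x^\ell)=T_{\tilde\mu}(u^1,\dots,u^\ell)\qquad\Pi^{\ell}\text{-almost surely}. \tag{4}
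$$

*Then there is an invertible $H$ such that $u=Hx$ almost surely and $\tilde\mu^H=\mu$.*

The next theorem is a quantitative version for a finite crowd.

**Theorem 2 (stability).** *Take one of the designs (i)–(iv), and let $(\mu,b)\in\mathcal M\times\mathcal B^n$ satisfy Assumption 1. Let $0<\epsilon\le\epsilon_0$, $L=\log(1/\epsilon)$ and $n\ge L^\kappa$. Suppose $(\tilde\mu,\tilde b)\in\mathcal M\times\mathcal B^n$ satisfies*

$$
\operatorname{avg}_J|T_\mu(b_J)-T_{\tilde\mu}(\tilde b_J)|^2\le\epsilon^2, \tag{5}
$$

*where the average is over tuples of distinct workers. Then there are $x_*\in\mathbb R^p$ and $H$ with $\|H\|,\|H^{-1}\|\le K$ such that*

$$
\frac1n\sum_{j:\,b_j\in Q}|H^{-1}\tilde b_j-b_j-x_*|^2\le K\epsilon^2L^\kappa, \tag{6}
$$

$$
\frac1n\sum_{j=1}^n|H^{-1}\tilde b_j-b_j|^2\le K\epsilon^\gamma, \tag{7}
$$

*and, for every polynomial $P$ of degree $q$,*

$$
\Big|\int P\,d(\tilde\mu^H-\mu)\Big|\le K^{q+1}\epsilon^\gamma\sup_{[-M,M]^k}|P|. \tag{8}
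$$

*If $0\in Q$, one may take $x_*=0$.*

**Corollary 1.** *Under one of the designs (i)–(iv) and Assumption 1, suppose the left side of (5) is zero. For large $n$, some $H$ satisfies $\max_j|H^{-1}\tilde b_j-b_j|\le K\exp(-n^\gamma)$.*

**Remark 1.** This bound is of smaller order than the $\exp\{-c(\log n)^2\}$ of Cui and Xu (2026). In their model with intercepts it uses only three-way marginals, where they use the law of all $n$ responses. Their theorem allows other links and sub-Gaussian factors, and does not need Assumption 1.

**Theorem 3 (estimation).** *Take one of the designs (i)–(iv), and suppose Assumption 1 holds, $N\ge N_0$ and $n\ge(\log N)^\kappa$. With probability at least $1-N^{-n}$, the estimator $(\hat\mu,\hat b)$ satisfies (6)–(8) with $\epsilon^2=K(\log N)/N$. In particular,*

$$
\frac1n\sum_{j:\,b_j\in Q}|H^{-1}\hat b_j-b_j-x_*|^2\le\frac{K(\log N)^\kappa}{N},\qquad
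\frac1n\sum_{j=1}^n|H^{-1}\hat b_j-b_j|^2\le KN^{-\gamma}.
$$

**Remark 2.** A worker supplies $\ell N$ labels on average, so $N^{-1}$ is the rate of logistic regression with all task factors known. The first bound matches it up to logarithms, even when $\ell$ is much smaller than $k$. The ratio $N$ may diverge arbitrarily slowly relative to $n$.

**Theorem 4 (label prediction).** *Take one of the designs (i)–(iv), and suppose Assumptions 1–3 hold. Let $N\to\infty$ with $n\ge(\log N)^\kappa$. Eventually, with probability at least $1-N^{-n}$, the excess risk of (3) is at most $KN^{-\gamma}$.*

**Remark 3.** To label the original tasks, fit on each half and predict on the other. The expected fraction of errors then exceeds the Bayes risk by $o(1)$. For $C\ge3$ this uses $3m$ crowd labels and no gold labels.

Neither the label counts nor the heterogeneity can be dispensed with.

**Theorem 5 (necessity).**

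*(a) Let $k\ge2$. In each of the designs (i)–(iv), Theorem 1 fails for some $M,\lambda,Q$ if the minimum number of labels is lowered by one.*

*(b) Fix any $\ell$. Suppose the workers in each subgroup share one fixed factor, these factors are distinct, and the subgroup proportions have positive limits. Take $C$ disjoint closed balls whose centers satisfy Assumption 3. There are two laws of $(Z,a)$, with $\mu_c$ supported on the $c$th ball, that satisfy Assumptions 2 and 3 for suitable $M,\lambda,\Delta$ and have the following property. Every procedure has expected excess risk bounded away from zero under one of them, uniformly over $m$ and large $n$.*

Our last result concerns identification only. It treats informative missingness, raised as an open direction by Xu et al. (2023), and their exact rotation model.

**Theorem 6 (extensions).**

*(a) Let $C\ge3$ and $\ell=4$, and let the support of $x$ contain $Q$. Suppose (4) holds with $\mu,\tilde\mu\in\mathcal M$ allowed to depend arbitrarily on the tuple of workers. Then $u=Hx+x_*$ almost surely on $\{x\in Q\}$, for some $x_*$ and invertible $H$.*

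*(b) Let $X_db=((O_c^{(d)}-I)b)_{c=1}^{C-1}$, and let the support of $x$ contain $X_dU_d$ for open balls $U_1,\dots,U_D\subset\mathbb R^k$. If (4) holds with $\ell=8$ and fixed $\mu,\tilde\mu\in\mathcal M$, then $u=Hx$ almost surely on $\{x\in\bigcup_dX_dU_d\}$, for one invertible $H$.*

## 5 Discussion

Within-subgroup variation is often treated as noise to be shrunk away. Theorems 4 and 5(b) show that, with few labels per task, it can supply the information that makes optimal labeling possible. Even workers who nearly guess at random are useful. They correspond to $0\in Q$, where (6) is strongest.

The results have several limits. The label counts do not depend on $k$, but the constants and exponents do, and $\epsilon_0$ comes from a compactness argument. We give no polynomial-time algorithm for (2). When $C\ge3$, a crowd in which every subgroup obeys the exact rotation constraint violates Assumption 1, and for it we prove only Theorem 6(b). The best rates for workers outside $Q$ and for the excess risk remain open.

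## Supplementary Materials

### S.1 Auxiliary Lemmas

For a cube $\mathcal B$, let $\mathcal B^{[r]}$ be the product of the complex $r$-neighborhoods of its sides. Call $G$ *regular* if it is holomorphic and bounded by a constant on $\mathcal B^{[r]}$, for a constant $r>0$. The function $f_c(a,x)$ is regular in either argument, uniformly over bounded real values of the other. Write $\|G\|_Q=\sup_Q|G|$.

**Lemma 1.** *Let $G$ be regular on a cube $\mathcal B$ of fixed dimension, and let $Q\subset\mathcal B$ be a fixed cube. Let $\epsilon$ be small and $L=\log(1/\epsilon)$.*

*(a) For $s\le2$, $\|G\|_{C^s(Q)}\le KL^{2s}(\|G\|_Q+\epsilon)$.*

*(b) Divide $Q$ into cubes of side comparable to $L^{-3}$, and let $Y\subset Q$ meet each of them. Then $\|G\|_Q\le2\sup_Y|G|+K\epsilon$.*

*(c) On $\mathcal B^{[r/2]}$, $|G|\le K\|G\|_Q^\gamma$.*

*Proof.* The tensor Chebyshev coefficients of $G$ on $Q$ decay geometrically (Trefethen, 2013, Chapter 8, applied in each variable). So a polynomial $P$ of degree $O(L)$ is within $\epsilon$ of $G$ in $C^2(Q)$. Markov's inequality gives $\|\nabla P\|_Q\le KL^2\|P\|_Q$, which proves (a). It also gives $\|P\|_Q\le\sup_Y|P|+KL^{-1}\|P\|_Q$, which proves (b).

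For (c), use the two-constants theorem (Ransford, 1995). A holomorphic function bounded by $K$ on a bounded planar domain, and by $\eta\le K$ on a segment in it, is at most $K^{1-\gamma}\eta^\gamma$ on a given compact subset. Here $\gamma>0$ depends only on the geometry. Apply this to one variable at a time. ∎

Call $w:\mathbb R^k\to\mathbb R^k$ a *$\theta$-instrument* if $|w(a)-a|\le\theta$ for $|a|\le M$.

**Lemma 2.** *For every $\theta>0$ and nonempty open $U\subset\mathbb R^p$, some finite sum $w(a)=\sum_s\omega_sf_1(a,z^s)$, with $z^s\in U$ and $\omega_s\in\mathbb R^k$, is a $\theta$-instrument.*

*Proof.* Suppose a finite signed measure on the ball annihilates $f_1(\cdot,z)$ for $z\in U$. By analyticity it does so for all $z$. It therefore annihilates the derivative in $z_1$ at $z=0$, which is $(C-1)a/C^2$. The Hahn–Banach theorem completes the proof. ∎

Instruments have two uses. Let $\mu\in\mathcal M$. First, if $0<W_0\le W(a)\le1$ and $\theta\le W_0\lambda/(2M)$, taking the inner product with $v$ gives

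$$
\Big|\int W(a)(a'v)\,w(a)\,d\mu\Big|\ge\frac{W_0\lambda}{2}|v|. \tag{9}
$$

Second, define

$$
\Psi_{w,\mu}(x)=\Big(\int w(a)f_c(a,x)\,d\mu\Big)_{c=1}^{C-1}\in\mathbb R^p.
$$

For $w(a)=a$, its Jacobian is $\int(\operatorname{diag}f-ff')\otimes aa'\,d\mu$, where $f=(f_1,\dots,f_{C-1})'$. This matrix is uniformly positive definite on any fixed cube. Hence, for small enough $\theta$,

$$
h'\nabla\Psi_{w,\mu}(x)h\ge|h|^2/K \tag{10}
$$

on that cube. In particular, $\Psi_{w,\mu}$ is injective there.

The next lemma recovers moments from derivatives at zero, an idea used by Fox et al. (2012) for observed covariates.

**Lemma 3.** *Let $\mu,\tilde\mu$ be laws on a fixed ball whose two-label probabilities differ by at most $\eta\le1$ on $\mathcal B^2$. Every polynomial $P$ of degree $q$ satisfies $|\int P\,d(\mu-\tilde\mu)|\le K^{q+1}\eta^\gamma\sup_{[-M,M]^k}|P|$. In particular, $\eta=0$ implies $\mu=\tilde\mu$.*

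*Proof.* Put $\chi=\mu-\tilde\mu$ and $\sigma(t)=e^t/(C-1+e^t)=\sum_q\sigma_qt^q$. For $x=(h,0,\dots,0)$ we have $f_1(a,x)=\sigma(a'h)$. Since the derivative is $\dot\sigma=\sigma-\sigma^2$, both $\int\sigma(a'h)d\chi$ and $\int\dot\sigma(a'h)d\chi$ are $O(\eta)$ on $[-M,M]^k$. Lemma 1(c) and Cauchy's estimates give, for every multi-index $\iota$ of size $q$,

$$
\max(|\sigma_q|,|\sigma_{q+1}|)\,\Big|\int a^\iota d\chi\Big|\le K^{q+1}\eta^\gamma.
$$

The maximum is never zero. Indeed, $\sigma_0\neq0$, and $\sigma^{(q)}=P_q(\sigma)$ with $P_1(s)=s(1-s)$ and $P_{q+1}=s(1-s)\dot P_q$. By Rolle's theorem and induction, the $q+1$ roots of $P_q$ are simple and lie in $[0,1]$. So $P_q$ and $P_{q+1}$ have no common root in $(0,1)$.

The poles of $\sigma$ nearest zero are $\zeta=\log(C-1)+\mathrm i\pi$ and $\bar\zeta$, each with residue one. Thus $\sigma_q=-2\operatorname{Re}\zeta^{-q-1}+O(R^{-q})$ for some $R>|\zeta|$. Because $\zeta$ is not real, the maximum is at least a constant times $|\zeta|^{-q}$ for large $q$. It is therefore at least $K^{-q-1}$ for every $q$.

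Finally, Chebyshev expansion bounds the sum of the absolute monomial coefficients of $P$ by $K^{q+1}\sup|P|$. ∎

### S.2 Rigidity of the Worker Space

Let $\phi$ be a smooth map from a neighborhood of a cube $Q$, with center $x^\circ$, to $\mathbb R^p$. Write $\phi_{c,e}=\partial\phi_c/\partial x_e$ for the $k\times k$ blocks of its Jacobian. Define its *defects* as follows:

- for $C\ge3$, the functions $\phi_{c,e}$ and $\phi_{c,c}-\phi_{e,e}$, for distinct $c,e\ge1$;
- for $C=2$, the function $\nabla\phi-\nabla\phi(x^\circ)$.

With $H=\phi_{1,1}(x^\circ)$ and $x_*=\phi(x^\circ)-Hx^\circ$, we have

$$
\sup_{x\in Q}|\phi(x)-Hx-x_*|\le K\|\text{defects}\|_{C^1(Q)}. \tag{11}
$$

This is immediate for $C=2$. For $C\ge3$ and $e\ne c$, the entries of $\partial_{x_e}\phi_{c,c}$ are entries of $\partial_{x_c}\phi_{c,e}$. Also $\partial_{x_c}\phi_{c,c}=\partial_{x_c}(\phi_{c,c}-\phi_{e,e})+\partial_{x_c}\phi_{e,e}$, and the last term is of the kind just treated. So all second derivatives of $\phi$ are controlled by first derivatives of defects, and Taylor's formula gives (11).

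**Lemma 4.** *Take one of the designs (i)–(iv), with $\mu,\tilde\mu\in\mathcal M$. Suppose $\phi(Q)\subset2\mathcal B$ and $\nabla\phi$ is invertible on $Q$. Put*

$$
E(x^1,\dots,x^\ell)=T_\mu(x^1,\dots,x^\ell)-T_{\tilde\mu}(\phi(x^1),\dots,\phi(x^\ell)),\qquad\eta=\|E\|_{C^2(Q^\ell)}.
$$

*Suppose $\sum_s\omega_sf_1(a,\phi(z^s))$ is a $\theta_0$-instrument for some $z^s\in Q$, where $\theta_0$ is a sufficiently small constant depending on $k,C,M,\lambda$. In design (iv), suppose also that $\Gamma_{\tilde\mu}(\phi(x))$ is invertible on $Q$.*

*Then the defects are $O(\eta)$ on $Q$. The constant depends additionally on $\sum_s|\omega_s|$ and on bounds for $\nabla\phi$, $(\nabla\phi)^{-1}$ and, in (iv), $\Gamma_{\tilde\mu}^{-1}$.*

*Proof.* Write $g_c(x)=f_c(a,\phi(x))$, suppressing $a$. Consider a product of at most $\ell$ factors $f_c(x)$ at points of $Q$, with at most two factors differentiated once in bounded directions. Its $\mu$-integral differs by $O(\eta)$ from the $\tilde\mu$-integral of the same product with $g$ in place of $f$. This follows by differentiating $E$ and summing over unused labels. We call this *transfer*.

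*Design (i).* Let $|h|\le1$ and $h_c=h_e$, and put $\tilde h=\nabla\phi(x)h$. At $x$,

$$
f_e\,\partial_hf_c-f_c\,\partial_hf_e=0,\qquad
g_e\,\partial_hg_c-g_c\,\partial_hg_e=g_cg_e\,a'(\tilde h_c-\tilde h_e).
$$

Multiply the first identity by $\omega_sf_1(z^s)$, transfer, and sum over $s$. By (9),

$$
(\nabla\phi(x)h)_c-(\nabla\phi(x)h)_e=O(\eta|h|)\quad\text{whenever }h_c=h_e. \tag{12}
$$

Taking $e=0$ bounds the off-diagonal blocks. Taking $h_c=h_e$ with all other columns zero then bounds $\phi_{c,c}-\phi_{e,e}$.

*Design (ii).* For $x,y\in Q$,

$$
(f_0f_1)(y)\,\partial_hf_1(x)-(f_0f_1)(x)\,\partial_hf_1(y)=0. \tag{13}
$$

The same expression in $g$ equals $(g_0g_1)(x)(g_0g_1)(y)\,a'\{\nabla\phi(x)-\nabla\phi(y)\}h$. Using the instrument as a fourth factor, transfer and (9) give $\nabla\phi(x)-\nabla\phi(y)=O(\eta)$.

*Design (iii).* Let $a'v=1$ under $\mu$ and $a'\tilde v=1$ under $\tilde\mu$. Both vectors have norm at most $\lambda^{-1/2}$. Under the respective laws,

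$$
\partial_vf_1-f_0f_1=0,\qquad\partial_vg_1-g_0g_1=g_0g_1\,a'(\nabla\phi\,v-\tilde v).
$$

Three-label transfer and (9) give $\nabla\phi\,v=\tilde v+O(\eta)$. Hence $\partial_vg_1=g_0g_1+O(\eta)$ almost surely under $\tilde\mu$. Now replace $f_0f_1$ by $\partial_vf_1$ in (13). The argument for (ii) then uses only three factors.

*Design (iv).* For a unit vector $v\in\mathbb R^k$, let $v^{(c)}$ be the direction that moves column $c$ by $v$ relative to all other columns. For $c=0$ it moves each nonreference column by $-v$. The formula

$$
\partial_hf_c=\sum_{e\ne c}f_cf_e\,a'(h_c-h_e) \tag{14}
$$

gives the familiar symmetry $\partial_{v^{(c')}}f_c=\partial_{v^{(c)}}f_{c'}=-f_cf_{c'}a'v$ for $c\ne c'$. It also shows that the first derivatives of the $f_c$ span the same space as the functions defining $\Gamma$. The same holds for $g$, since $\nabla\phi$ is invertible.

Put $F=\partial_{v^{(c')}}g_c-\partial_{v^{(c)}}g_{c'}$. By two-label transfer, the inner product of $F$ in $L^2(\tilde\mu)$ with each first derivative of $g$ at $x$ is $O(\eta)$. Its coefficients in the basis $\{a_sg_eg_{e'}\}$ are therefore $O(\eta)$. For $e\notin\{c,c'\}$, (14) shows that the coefficient vector of $a\,g_cg_e$ is $\tilde h_c-\tilde h_e$, where $\tilde h=\nabla\phi(x)v^{(c')}$. The directions $v^{(c')}$ with $c'\notin\{c,e\}$ span $\{h:h_c=h_e\}$. This proves (12) again. ∎

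### S.3 Proof of Theorem 1

By continuity, (4) holds for all tuples from $S=\operatorname{supp}\Pi$, including tuples with repeated points. For $(x,u),(y,\bar u)\in S$, the two-label probabilities give

$$
\sum_c\int\{f_c(a,x)-f_c(a,y)\}^2d\mu=\sum_c\int\{f_c(a,u)-f_c(a,\bar u)\}^2d\tilde\mu.
$$

The map from bounded logits to probabilities is bi-Lipschitz. So the two sides are comparable to $|x-y|^2$ and $|u-\bar u|^2$. Thus $S$ is the graph of a bi-Lipschitz map $\phi$ whose domain contains $Q$. By invariance of domain, $\phi$ maps open subsets of $Q$ to open sets.

Choose an instrument $w=\sum_s\omega_sf_1(\cdot,z^s)$ with $z^s\in Q$ for which (10) holds on $\mathcal B$. Put $\tilde w=\sum_s\omega_sf_1(\cdot,\phi(z^s))$. The two-label identity gives $\Psi_{w,\mu}=\Psi_{\tilde w,\tilde\mu}\circ\phi$. Hence $\phi^{-1}=\Psi_{w,\mu}^{-1}\circ\Psi_{\tilde w,\tilde\mu}$ is analytic on $\phi(\operatorname{int}Q)$. Being bi-Lipschitz, it has an invertible Jacobian. So $\phi$ is analytic on $\operatorname{int}Q$.

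Fix a closed cube $Q_0\subset\operatorname{int}Q$. Lemma 2 with $U=\phi(\operatorname{int}Q_0)$ supplies the instrument required by Lemma 4. In design (iv), the first derivatives of $f$ and $g$ have equal Gram matrices. So $\Gamma_{\tilde\mu}(\phi(x))$ has the same full rank as $\Gamma_\mu(x)$. Lemma 4 with $\eta=0$, together with (11), gives $\phi(x)=Hx+x_*$ on $Q_0$. The matrix $H$ is invertible because $\phi$ is injective.

Reparameterize the candidate so that $H=I$. By analyticity, the two-label probabilities of $\mu$ at $(x,y)$ equal those of $\tilde\mu$ at $(x+x_*,y+x_*)$ for all $x,y\in\mathbb R^p$. At $x=y=0$, this says that $f_c(a,x_*)$ has mean $1/C$ and variance zero under $\tilde\mu$. So $a'x_*=0$ almost surely, and $x_*=0$. Lemma 3 gives $\tilde\mu=\mu$.

Finally, take any $(x,u)\in S$. Choose an instrument with points in $Q_0$ for which (10) holds on a cube containing $x$ and $u$. Then $\Psi_{w,\mu}(x)=\Psi_{w,\mu}(u)$, so $u=x$. ∎

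### S.4 Proofs of Theorem 2 and Corollary 1

**Step 1: preliminary alignment.** Fix $\xi>0$. We claim that, if $\epsilon_0$ is small enough, there is $H_0$ with $\|H_0\|,\|H_0^{-1}\|\le M/\sqrt\lambda$ such that

$$
\frac1n\sum_j|H_0^{-1}\tilde b_j-b_j|^2\le\xi,\qquad W_1(\tilde\mu^{H_0},\mu)\le\xi,
$$

where $W_1$ is the Wasserstein distance.

Otherwise, take counterexamples with $\epsilon\to0$, so that $n\to\infty$. Along a subsequence, $\mu$, $\tilde\mu$ and the empirical law of $(b_j,\tilde b_j)$ converge weakly. The functions $T_\mu,T_{\tilde\mu}$ converge uniformly, and tuples with repeated workers have proportion $O(1/n)$. So the limits satisfy (4). The design conditions pass to the limit, and Assumption 1 puts $Q$ in the limiting support. Theorem 1 gives a matrix $H_0$ for which both displayed quantities tend to zero. Its norm bounds follow from the limiting identity $H_0'(\int aa'd\tilde\mu)H_0=\int aa'd\mu$. This is a contradiction.

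Reparameterize so that $H_0=I$, enlarging $M$ and reducing $\lambda$ by fixed factors. Below, $o(1)$ denotes a quantity that tends to zero uniformly with $\xi$.

**Step 2: an analytic map between the two crowds.** For a sufficiently small constant $\theta$, take a $\theta$-instrument $\sum_s\omega_sf_1(\cdot,z^s)$ with $z^s\in\operatorname{int}Q$. Let $I_s$ be the set of workers in a small fixed subcube of $Q$ around $z^s$. Then $|I_s|\ge n/K$. Define

$$
w=\sum_s\omega_s\operatorname*{avg}_{j\in I_s}f_1(\cdot,b_j),\qquad
\tilde w=\sum_s\omega_s\operatorname*{avg}_{j\in I_s}f_1(\cdot,\tilde b_j).
$$

Choose the subcubes small enough that $w$ is a $2\theta$-instrument. Put $\Psi=\Psi_{w,\mu}$ and $\tilde\Psi=\Psi_{\tilde w,\tilde\mu}$. Both are regular, and by Step 1 they differ by $o(1)$ on a fixed complex neighborhood of $\mathcal B$.

By (10) and Cauchy's estimates, there are constants $r,c_0>0$ such that, for small $\xi$,

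$$
\operatorname{Re}(h^*\nabla\tilde\Psi\,h)\ge c_0|h|^2\quad\text{on }\mathcal B^{[r]}.
$$

This set is convex, so $|\tilde\Psi(u)-\tilde\Psi(y)|\ge c_0|u-y|$ on it. Thus $\tilde\Psi$ has a holomorphic inverse. Its image contains the ball of radius $c_0r/2$ about $\tilde\Psi(x)$ for each $x\in\mathcal B^{[r/2]}$. Therefore

$$
\phi=\tilde\Psi^{-1}\circ\Psi
$$

is well defined and regular on $\mathcal B^{[r/2]}$. It is real at real points, by uniqueness of the inverse. On $\mathcal B$ it satisfies $\phi(x)=x+o(1)$ and $\nabla\phi=I+o(1)$. The function $E$ of Lemma 4 is also regular.

Put $e_j=|\tilde b_j-\phi(b_j)|$ and $\bar e^2=n^{-1}\sum_je_j^2$. We have $e_j\le K|\tilde\Psi(\tilde b_j)-\Psi(b_j)|$. The difference on the right is a combination, with weights $O(1/n)$, of two-label discrepancies for pairs $(j,j')$ with $j'\in\bigcup_sI_s$.

By (5), the terms with $j'\ne j$ contribute $O(\epsilon)$ in root mean square. A term with $j'=j$ occurs only if $b_j\in Q$, and it contributes at most $K(\|E\|_{Q^\ell}+e_j)/n$. Hence, for large $n$,

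$$
\bar e\le K\epsilon+K\|E\|_{Q^\ell}/n. \tag{15}
$$

**Step 3: from the workers to the cube.** The root mean square of $E(b_J)$ over distinct tuples is at most $\epsilon+K\bar e$. Divide $Q$ into cubes of side $\delta\asymp L^{-3}$. For $\kappa$ large, Assumption 1 gives each cube at least $\rho n\delta^p\ge2\ell$ workers.

Each product cell in $Q^\ell$ therefore contains at least $(\rho n\delta^p/2)^\ell$ tuples of distinct workers. One of them has $|E(b_J)|\le KL^{3\ell p/2}(\epsilon+\bar e)$. Lemma 1(b) gives

$$
\|E\|_{Q^\ell}\le KL^{3\ell p/2}(\epsilon+\bar e).
$$

Insert (15). When $\kappa>3\ell p/2$ and $\epsilon_0$ is small, the term containing $\|E\|_{Q^\ell}/n$ can be absorbed on the left. With Lemma 1(a), we obtain

$$
\bar e\le K\epsilon,\qquad\|E\|_{C^2(Q^\ell)}\le K\epsilon L^{3\ell p/2+4}. \tag{16}
$$

**Step 4: rigidity and continuation.** Fix $\xi$ small. Then $\sum_s\omega_sf_1(\cdot,\phi(z^s))$ is a $2\theta$-instrument. In design (iv), $\Gamma_{\tilde\mu}(\phi(x))=\Gamma_\mu(x)+o(1)$ on $Q$. So Lemma 4 applies with uniform constants. The defects are regular, and Lemma 1(a) and (11) give

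$$
\sup_{x\in Q}|\phi(x)-Hx-x_*|\le K\epsilon L^{3\ell p/2+6},\qquad H=I+o(1). \tag{17}
$$

Together with $\bar e\le K\epsilon$, this proves (6), after renaming $H^{-1}x_*$ as $x_*$.

By Lemma 1(c), the function in (17) is $O(\epsilon^\gamma)$ throughout $\mathcal B$. Each column of $\Psi(0)-\tilde\Psi(0)$ equals $C^{-1}(\int w\,d\mu-\int\tilde w\,d\tilde\mu)$. This is $O(\epsilon)$ by the one-label marginals of (5). Hence $\phi(0)=O(\epsilon)$ and $x_*=O(\epsilon^\gamma)$, which proves (7). If $0\in Q$, evaluating (17) at zero shows that $x_*$ can be dropped from (6).

Lemma 1(c) also gives $E=O(\epsilon^\gamma)$ on $\mathcal B^\ell$. Since $\phi(x)=Hx+O(\epsilon^\gamma)$ on $\mathcal B$, we get $T_\mu-T_{\tilde\mu^H}=O(\epsilon^\gamma)$ there. Lemma 3 yields (8). In the original coordinates, the aligning matrix is $H_0H$.

For Corollary 1, take $\epsilon=\exp(-n^{1/\kappa})$ in (7). Bound the maximum by $\sqrt n$ times the root mean square, and reduce $\gamma$. ∎

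### S.5 Proof of Theorem 3

We use a standard likelihood and covering argument (see Wong and Shen, 1995). The functions $p(J,r)=T_{\tilde\mu}(\tilde b_J;r)$ are bounded below by a positive constant. They are uniformly Lipschitz in the worker factors. By regularity, $T_{\tilde\mu}$ is determined to accuracy $O(1/N)$ by $O((\log N)^{\ell p})$ bounded Chebyshev coefficients, each rounded to accuracy $N^{-2}$. So the class has a $K/N$-net in the supremum norm, consisting of its own members, with logarithmic size at most

$$
Kn\log N+K(\log N)^{\ell p+1}\le Kn\log N.
$$

Let $p_0$ be the true function, and put $h^2(p)=\frac12\operatorname{avg}_J\sum_r(\sqrt p-\sqrt{p_0})^2$. The average over $i$ of the conditional law of $r_i$ given $J_i$ is $p_0$. Independence and the arithmetic–geometric mean inequality give

$$
\mathbb E\prod_i\sqrt{\frac p{p_0}(J_i,r_i)}
\le\Big\{\frac1m\sum_i\mathbb E\sqrt{\frac p{p_0}(J_i,r_i)}\Big\}^m
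=\{1-h^2(p)\}^m.
$$

The net element nearest the fit has log-likelihood ratio at least $-1-Km/N\ge-Kn$. By Markov's inequality and a union bound, it has $h^2\ge t$ with probability at most $\exp(Kn\log N-mt)$. Take $t=(K+1)(\log N)/N$. Since $\operatorname{avg}_J\sum_r(p-p_0)^2\le8h^2(p)$, the fit satisfies (5) with $\epsilon^2=K(\log N)/N$, with probability at least $1-N^{-n}$. Apply Theorem 2. ∎

### S.6 Proof of Theorem 4

Work on the event of Theorem 3, and reparameterize the fit by $H$. This changes neither the concordances nor (3). The fitted pieces keep mass at least $\Delta$, and their supports are at distance at least $\Delta_1=\Delta/K$.

Consider any sequence of such fits with $N\to\infty$, and any subsequence along which all pieces converge weakly. By (8), the limiting task pieces sum to $\mu$. Their supports split $\operatorname{supp}\mu$ into $C$ nonempty separated sets. That support has exactly $C$ connected components, so the limits are the $\mu_c$ in some order. By (7), the same argument identifies the limiting worker pieces with the $\nu_d$.

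The centroids therefore converge, and Assumption 3 makes every name correct eventually. Thus $\hat\mu_c\to\mu_c$ weakly. In particular, every point of $\operatorname{supp}\mu_c$ is eventually within $\Delta_1/2$ of $\operatorname{supp}\hat\mu_c$. The sets $A_c=\operatorname{supp}\mu_c\cup\operatorname{supp}\hat\mu_c$ are then at mutual distance at least $\Delta_1/2$.

Fix $c$ and a cube containing these sets. A Bernstein polynomial of a Lipschitz separating function gives a polynomial $P_0$ of bounded degree with values in $[0,1]$ on the cube. It can be chosen to be at least $3/4$ on $A_c$ and at most $1/4$ on the other sets. The probability that a $\operatorname{Binomial}(q,P_0(a))$ variable exceeds $q/2$ is a polynomial in $a$ of degree $O(q)$. It lies in $[0,1]$ on the cube. By Hoeffding's inequality, it is within $e^{-q/8}$ of $1_{A_c}$ on $\bigcup_eA_e$.

By regularity, $\prod_tf_{r_t}(a,b_{j_t})$ is within $Ke^{-q/K}$ of a polynomial of degree $q$ on the cube. Applying (8) to the product of the two polynomials gives

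$$
\Big|\int\prod_tf_{r_t}(a,b_{j_t})\,d(\hat\mu_c-\mu_c)\Big|\le Ke^{-q/K}+K^{q+1}N^{-\gamma}.
$$

Take $q$ to be a small multiple of $\log N$. The bound becomes $KN^{-\gamma}$ with a smaller $\gamma$. By (7), replacing $b$ by $\hat b$ in the fitted integral adds a polynomially small error on average over $J$.

Thus the scores in (3) approximate $P(Z=c,r\mid J)$ with average error $KN^{-\gamma}$. The excess risk is at most twice the largest score error over $c$, summed over $r$ and averaged over $J$. ∎

### S.7 Proof of Theorem 5

**(a)** For designs (i) and (iii), let $\mu$ be uniform on the coordinate vectors $\mathbf e_1,\dots,\mathbf e_k$. A worker factor is equivalent to the $k$ positive probability vectors $p_s=(f_c(\mathbf e_s,x))_c$. Put $\bar p=(p_1+p_2)/2$ and $v=(p_1-p_2)/2$.

For $t>1$ close to one, define $\phi$ on $Q$ by replacing $p_1,p_2$ with $\bar p+tv$ and $\bar p-v/t$. Define $\tilde\mu$ by changing the first two masses to $2/\{k(1+t^2)\}$ and $2t^2/\{k(1+t^2)\}$. For workers $x,y$, these two atoms contribute

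$$
\frac2k\{\bar p(x)\bar p(y)'+v(x)v(y)'\}
$$

to the two-label law in both models. Both laws have the intercept vector $(1,\dots,1)'$. If $\phi$ were affine on $Q$, analytic continuation would make $(1+t)p_1-(t-1)p_2$ positive for every $x\in\mathbb R^p$. This is false.

For design (ii), let $\mu=\tilde\mu$ be uniform on $\pm\mathbf e_1,\dots,\pm\mathbf e_k$, and code the labels as $\pm1$. Products of one or three labels have mean zero. Products of two have mean $k^{-1}\sum_st_s(x)t_s(y)$, where $t_s(x)=\tanh(\mathbf e_s'x/2)$. Define $\phi$ on $Q$ by rotating $(t_1,t_2)$ through a small angle $\vartheta>0$. This preserves the three-label law. If $\phi$ were affine, continuation would give $|t_1\cos\vartheta+t_2\sin\vartheta|<1$ on all of $(-1,1)^2$. This is false.

For design (iv), the one-label law is a continuous map from $Q\subset\mathbb R^p$ to $\mathbb R^{C-1}$, and $p>C-1$. So two distinct points $x,u\in Q$ have the same image. Take $\tilde\mu=\mu$, and let $\Pi$ mix the uniform law on the diagonal of $Q^2$ with an atom at $(x,u)$.

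**(b)** We perturb a density subject to finitely many linear constraints, as Cui and Xu (2026) do for item parameters. Let $\mathcal F$ be the span of all products of $\ell$ response probabilities at the $D$ worker factors, as functions of $a$. It is finite-dimensional and contains the constants. Its members are analytic, so restriction to any ball is injective. Every linear functional on $\mathcal F$ is therefore integration against a bounded function on any prescribed ball.

Let $F_*=f_0(\cdot,x^1)^\ell$, where $x^1$ is the factor of subgroup 1. Take $\mu_c$ uniform on the $c$th ball, with masses chosen so that $\int F_*d\mu_c$ is the same for all $c$. Choose a functional $\Lambda$ with $\Lambda(F_*)=1$. Represent it by $\psi_0$ on ball 0 and by $\psi_1$ on ball 1. Add $t\psi_0$ to the density of $\mu_0$, and subtract $t\psi_1$ from that of $\mu_1$.

For $t=\pm t_0$ with $t_0>0$ small, the densities stay positive and Assumptions 2 and 3 hold. The total mass and the law of the crowd labels do not depend on $t$.

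Now consider $\ell$ workers from subgroup 1 who all answer 0. The Bayes label is 0 when $t=t_0$ and 1 when $t=-t_0$. In each case its joint probability exceeds that of every other label by at least $t_0$. So the two expected excess risks sum to at least $t_0$ times the probability that all $\ell$ workers come from subgroup 1. That probability has a positive limit. ∎

### S.8 Proof of Theorem 6

**(a)** Since $\mathcal M$ is weakly compact, the tuples for which suitable $\mu,\tilde\mu$ exist form a closed set. This set contains $(\operatorname{supp}\Pi)^4$. The label law at $(x,y,x,y)$ determines

$$
\int\{f_c(a,x)f_e(a,y)-f_e(a,x)f_c(a,y)\}^2d\mu.
$$

For every $\mu\in\mathcal M$, this vanishes exactly when $x_c-x_e=y_c-y_e$. The same holds for the candidate. So $\operatorname{supp}\Pi$ is the graph of an injective map $\phi$, which is continuous because the graph is compact. Moreover, $\phi_c-\phi_e$ is unchanged by moves $h$ with $h_c=h_e$.

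Mollification preserves this invariance on interior subcubes of $Q$. The mollified maps satisfy (12) with $\eta=0$, so by (11) they have the form $Hx+x_*$. Their limit $\phi$ has the same form on $Q$, and injectivity makes $H$ invertible.

**(b)** As in S.3, $u=\phi(x)$ with $\phi$ bi-Lipschitz. Eight labels determine

$$
\int\{f_c(a,x)f_c(a,y)f_0(a,z)^2-f_0(a,x)f_0(a,y)f_c(a,z)^2\}^2d\mu,
$$

which vanishes exactly when $x_c+y_c=2z_c$. So $b\mapsto\phi(X_db)$ is continuous and preserves midpoints on $U_d$. It therefore equals $\tilde X_db+u_d$ for a linear map $\tilde X_d$.

Continue the two-label identity between subgroups $d$ and $d'$ analytically to all pairs of arguments. At the origin, the zero-variance argument of S.3 gives $u_d=0$. Now differentiate once in each argument at the origin, using $\partial_h(f_c-f_0)=a'h_c/C$.

The columns of the $X_db$ then have the same inner products under $\int aa'd\mu$ as the corresponding columns of the $\tilde X_db$ have under $\int aa'd\tilde\mu$. This correspondence extends to an isometry $H$ between the two inner products on $\mathbb R^k$. Hence $\tilde X_db=HX_db$ for all $d$ and $b$. ∎
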